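\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{One Value Newton for Decentralized Bandit Convex Optimization:\\ Linear Speed-up with a Dimension-Free Network Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online optimization, $n$ agents on a network of diameter $\Delta$ minimize the average of their adversarial losses. We study the bandit setting, in which an agent sees one value of its own loss per time step and no gradient. For general Lipschitz convex losses in dimension $d$, existing decentralized algorithms have regret of order $T^{3/4}$. We give a polynomial-time algorithm with which every agent has regret $\widetilde O(\sqrt{\Delta T}+d^{3/2}\sqrt{T/n})$, on every connected network and every compact convex set. The first term is unavoidable even with full information. The second, which carries all the polynomial dependence on the dimension, enjoys a linear speed-up in the number of agents. Hence a network of size polynomial in $d$ does as well with function values as with entire functions, up to a logarithmic factor. A lower bound of $\Omega(\sqrt{\Delta T}+d\sqrt{T/n})$ shows that the dependence on $T$, $n$ and $\Delta$ is optimal up to logarithms. We also show that no speed-up is possible if the agents play a common decision.
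\end{abstract}

\section{Introduction}

Devices that learn from a stream of local data often cannot send these data to a server, and can afford little work per observation. Decentralized online optimization models this situation. Nguyen, Thang and Trystram \cite{NTT} asked how little feedback such a network needs. They state a regret of $O(T^{4/5})$ with one gradient per agent and step, for convex and for monotone DR-submodular objectives. For DR-submodular objectives they also state a $(1-1/e)$-regret of $O(T^{8/9})$ with one function value. They leave out convex losses with one function value. Moreover, although their experiments examine the effect of the network size, their bounds can only deteriorate as it grows.

These two points are related. With gradient feedback, a network is only an obstacle, because information takes time to cross it. With bandit feedback it is also a resource, because it makes $n$ measurements per step where a single learner makes one. In this paper we ask whether these measurements can make up entirely for the missing gradients, and we show that they can.

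\paragraph{Problem definition.}
We are given a convex set $\K\subseteq\mathbb R^d$ and a connected undirected graph with $n\ge2$ agents and diameter $\Delta$. At each time $1\le t\le T$, agent $i$ plays a point $x^i_t\in\K$, observes the single number $f^i_t(x^i_t)$, and then exchanges messages with its neighbors. Its cost is $F_t(x^i_t)$, where $F_t=\frac1n\sum_{j=1}^nf^j_t$. The aim is to make the expectation of
\[
\mathcal R^i_T=\sum_{t=1}^TF_t(x^i_t)-\min_{x\in\K}\sum_{t=1}^TF_t(x)
\]
small for every agent $i$. We write $D$ for the diameter of $\K$, $G$ for the Lipschitz constant of the $F_t$, and $[0,B]$ for the range of the $f^i_t$.

\subsection{Our contribution}

Three difficulties have to be handled together.
\begin{itemize}
\item Averaging one-point gradient estimates \cite{FKM} over the agents reduces their variance but not their bias. For fixed $n$, the resulting bound still grows as $T^{3/4}$.
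\item The agents could play a common point and simulate a centralized algorithm with $\sqrt T$ regret. This multiplies the dimension factor by $\sqrt\Delta$ and gains nothing from $n$.
\item About $n\Delta$ measurements are taken before the first of them has crossed the network. They must be non-adaptive, and the error caused by reacting late must be dimension-free.
\end{itemize}

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm with
\[
\E[\mathcal R^i_T]=O\Bigl(GD\sqrt{\Delta T}\,\log(ndT)+Bd^{3/2}\sqrt{T/n}\,\log^4(ndT)\Bigr)\qquad\text{for every agent }i.
\]
There is no additional burn-in term. We assume neither smoothness nor that $\K$ contains a ball, and only the averages $F_t$ need to be convex. The agents exchange $d\times d$ matrices. A version that exchanges only $O(\log T)$ vectors of $\mathbb R^d$ every $2\Delta$ steps has the same first term, and $d^{5/2}$ in the second.

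Theorem~\ref{thm:lower} gives a lower bound on every network. It matches the first term up to a logarithm, even for algorithms that see whole functions. It matches the second up to logarithms and a factor $\sqrt d$. For $B=GD$, bandit feedback therefore costs at most a logarithmic factor once $n\Delta\ge\widetilde\Omega(d^3)$, whereas it is provably costly when $n\Delta\ll d^2$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Feedback & Regret\\
\midrule
Monode Frank-Wolfe \cite{NTT} & one gradient & $T^{4/5}$\\
Accelerated gossip \cite{Wan24} & one gradient & $\rho^{-1/4}\sqrt T$\\
One-point estimator with gossip \cite{Yang26} & one value & $\rho^{-1/2}d^{1/2}T^{3/4}$\\
Common decision, simulating \cite{Lat20} & one value & $d^{5/2}\sqrt{\Delta T}$\\
\textbf{One Value Newton}, vector messages & one value & $\sqrt{\Delta T}+d^{5/2}\sqrt{T/n}$\\
\textbf{One Value Newton}, matrix messages & one value & $\sqrt{\Delta T}+d^{3/2}\sqrt{T/n}$\\
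\midrule
\textbf{Lower bound} & one value & $\sqrt{\Delta T}+d\sqrt{T/n}$\\
\bottomrule
\end{tabular}
\caption{Regret for adversarial convex losses, normalized to the average loss and without logarithmic factors. The first row shows only the dependence on $T$. The spectral gap $\rho$ of a gossip matrix satisfies $\Delta=O(\rho^{-1/2}\log n)$.}
\end{table}

\subsection{Related Works}

\paragraph{Decentralized Online Optimization.}
With gradients, $\sqrt T$ regret goes back to \cite{Yan13}. The nearly optimal dependence on the spectral gap is due to \cite{Wan24}, and was carried over to DR-submodular objectives in \cite{Wan26}. With one function value, the decentralized bounds known to us for general convex losses rest on the estimator of \cite{FKM} and grow at least as $T^{3/4}$; see \cite{Yang26,Zhou26} for recent results, and \cite{WanDelay} for the related problem of delayed feedback. Patel et al.\ \cite{Patel} show that collaboration helps under bandit feedback, in a model where each agent is charged only its local loss. The closest work is that of Qiu, Zhang and Cesa-Bianchi \cite{QZC}. They obtain the additive rate $\widetilde\Theta(\sqrt{(\rho^{-1/2}+K/n)T})$ for $K$-armed bandits, and also treat linear losses. In those problems the loss has an unbiased estimator of controlled variance. General convex losses have no such estimator.

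\paragraph{Bandit Convex Optimization.}
For a single learner, regret $\mathrm{poly}(d)\sqrt T$ up to logarithms was shown to be possible in \cite{BE} and attained in polynomial time in \cite{BLE}. The exponent of $d$ was lowered to $5/2$ in \cite{Lat20}, and to $7/2$ with an efficient method in \cite{FHLM}. Our base learner is a variant of the Gaussian Newton method of Lattimore and Gy\"orgy \cite{LG}, which has exponent $3/2$ for unconstrained stochastic problems. Lemma~\ref{lem:step}(b) is a version of their surrogate inequality. Such surrogates are valid only in a focus region, and \cite{HL,BLE,FHLM} deal with this by restarts that are paid for by negative regret. We use that idea too, but our algorithm never tests whether the comparator has left the region. It runs learners on dyadic intervals, as in \cite{HS,DGS}, and combines them with a bonus for rarely sampled learners, as in \cite{Auer,Corral,LZZZ}. The proof also applies to a single learner, where it gives the exponent $3/2$. We claim no priority for that special case; our subject is the dependence on the network.

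\section{Preliminaries and Notations}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The Euclidean projection on $\K$ is $\Pi$, and $\dist(z)=\norm{z-\Pi z}$. The agents know the graph and the parameters of the problem, and may share random bits.

\begin{assumption}\label{as:1}
The set $\K$ is compact and convex with diameter $D>0$. Every $F_t$ is convex and $G$-Lipschitz on $\K$.
\end{assumption}

\begin{assumption}\label{as:2}
The functions $f^i_t:\K\to[0,B]$ are measurable and are fixed before the game starts.
\end{assumption}

A \emph{state} is a pair $(\mu,C)$ with $\mu\in\mathbb R^d$ and $C\succ0$. It represents the random point $Z=\mu+C^{1/2}\xi$, where $\xi\sim\mathcal N(0,I)$. The \emph{moments} of a function $f:\mathbb R^d\to\mathbb R$ at this state are
\[
h=\E[f(Z)],\qquad g=\E[f(Z)\xi],\qquad H=\E[f(Z)(\xi\xi^\top-I)].
\]
They are the value, gradient and Hessian at $0$ of $y\mapsto\E f(\mu+C^{1/2}(y+\xi))$. If $f$ is convex and $\Lambda$-Lipschitz, Gaussian integration by parts gives, for every unit vector $e$,
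\begin{equation}\label{eq:moments}
|\ip{g,e}|\le\Lambda\norm{C^{1/2}e},\qquad 0\le e^\top He\le\Lambda\norm{C^{1/2}e}.
\end{equation}

We use the matrix Freedman inequality in the following form.

\begin{lemma}[Theorem 1.2, \cite{Tropp}]\label{lem:freedman}
Let $W_1,W_2,\dots$ be a martingale difference sequence of symmetric $d\times d$ matrices. Suppose that almost surely $\norm{W_j}\le b$ for all $j$ and $\norm{\sum_j\E[W_j^2\mid\text{past}]}\le v$. Then, for $a>0$,
\[
\Pr\bigl[\exists j:\ \norm{W_1+\dots+W_j}\ge a\bigr]\le2d\exp\Bigl(-\frac{a^2/2}{v+ba/3}\Bigr).
\]
\end{lemma}

\section{Bandit Setting}\label{sec:bandit}

We rescale $\K$ so that $D=1$; the original units are restored in Theorem~\ref{thm:main}.

\paragraph{Blocks and parameters.}
Time is cut into blocks of $\tau=2\Delta$ steps. One block is enough to add up local statistics along a breadth-first tree and send the sums back to all agents. Two separate copies of the algorithm play in the odd and in the even blocks, so that each copy communicates while the other plays. We describe one copy and call its blocks \emph{rounds} $q=0,\dots,Q-1$. Here $Q=\lceil T/(2\tau)\rceil$, and the horizon is padded with zero functions. A round provides $N=n\tau$ samples, one for each pair $(i,t)$. We let $\bar F_q$ be the average of the $\tau$ functions $F_t$ of round $q$.

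An integer $p\in\{1,\dots,d\}$ controls the message size. The coordinates are split into $p$ groups of size at most $\lceil d/p\rceil$. The reader may take $p=1$ at first. Set
\begin{gather*}
\ell=c_\star\ln(2ndT),\quad L=1+\lceil\log_2Q\rceil,\quad R=pd\ell^4,\quad\lambda=\frac1{R\ell},\quad s=\frac\ell R,\quad\epsilon=e^{-\ell/10},\quad\delta=e^{-\ell},\\
\sigma^2=2s^2G^2+\frac{2dB^2}N,\qquad\eta=\frac R{\ell\sigma\sqrt Q},\qquad\eta_0=\frac{\ell^2}{R\sigma\sqrt Q},\qquad\gamma=\frac{1+\sqrt{d/N}}{\sqrt Q}.
\end{gather*}
The absolute constant $c_\star$ is chosen so that $\ell\ge\max\{100,L\}$, and so that finitely many inequalities of the form $e^{-\ell/11}\,\mathrm{poly}(n,d,T,\ell)\le1$ hold. The polynomials do not depend on $c_\star$, and we point out each use. If $\gamma>1/(16\ell)$, the horizon is so short that the agents simply play a fixed point. Algorithm~\ref{alg:main} and the lemmas below concern the case $\gamma\le1/(16\ell)$.

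\paragraph{The base learner.}
A learner holds a state $(\mu,C)$ and proposes the point $\Pi Z$. Given a step size $\alpha>0$, a vector $g'$ and a symmetric matrix $H'$ with $\alpha\lambda\norm{H'}\le1$, it performs
\[
\textsc{Step}(\alpha,g',H'):\qquad(\mu,C)\ \gets\ \Bigl(\mu-\alpha C^{1/2}g',\ \ C^{1/2}\bigl(I-\tfrac{\alpha\lambda}2H'\bigr)C^{1/2}\Bigr).
\]
Composing a loss with $\Pi$ may destroy convexity. We therefore keep $Z$ very close to $\K$, by taking extra steps on the known function $\dist$. These steps need no feedback.

The procedure \textsc{Repair} repeats the following at most $\lceil64R^2/\epsilon^2\rceil$ times, and fails if it has not stopped by then. It computes approximations $\tilde h$, $\tilde g$ and $\tilde H\succeq0$ of the moments of $\dist$, each with error at most $\epsilon/(16R)$. If $\tilde h\le3\epsilon/4$, it stops with success. Otherwise it performs $\textsc{Step}(\epsilon/8,\tilde g,\tilde H/p)$.

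A learner also has a counter $V$ that measures the noise it has absorbed. Fix $x_0\in\K$, and let the \emph{initial state} be the output of \textsc{Repair} on $(x_0,s^2I)$. To \emph{reset} a learner is to give it the initial state and set $V=0$.

\paragraph{Sharing the samples.}
The network runs $L$ learners, and learner $k$ is reset every $2^k$ rounds. It keeps a weight vector $w$ in $\mathcal W=\{w:\sum_kw_k=1,\ w_k\ge\gamma\text{ for all }k\}$. Every sample $(i,t)$ independently picks a learner $k^i_t\sim w$ and a vector $\xi^i_t\sim\mathcal N(0,I)$, and yields a value $Y^i_t$. Let $P$ be the coordinate projection on one uniformly random group, common to the whole round, and let $\mathcal S_P(A)=\frac12(PA+AP)$. The estimates for learner $k$ are
\begin{equation}\label{eq:est}
\hat m_k=\frac1{Nw_k}\sum Y^i_t,\qquad\hat g_k=\frac1{Nw_k}{\sum}'Y^i_t\xi^i_t,\qquad\hat H_k=\frac1{Nw_k}{\sum}'Y^i_t\,\mathcal S_P\bigl(\xi^i_t\xi^{i\top}_t-I\bigr).
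\end{equation}
All sums run over the samples of the round with $k^i_t=k$. The primed sums omit those with $\norm{\xi^i_t}^2>d\ell$. The three sums are described by $O(d^2/p)$ numbers.

\begin{algorithm}[ht]
\caption{One Value Newton (one of the two copies)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $w$ be uniform on the learners $0,\dots,L-1$.
\FOR{$q=0$ to $Q-1$}
\STATE Reset every learner $k$ such that $2^k$ divides $q$.
\STATE At each time $t$ of the round, agent $i$ draws $k=k^i_t$ and $\xi^i_t$, plays $x^i_t=\Pi(\mu_k+C_k^{1/2}\xi^i_t)$, and observes $Y^i_t=f^i_t(x^i_t)$.
\STATE Draw $P$ and compute \eqref{eq:est} along the tree. All agents then perform the same updates below.
\FOR{every learner $k$}
\STATE $V_k\gets V_k+\eta^2\sigma^2/w_k$. If $\eta\lambda\norm{\hat H_k}\le1$, perform $\textsc{Step}(\eta,\hat g_k,\hat H_k)$.
\IF{$\eta\lambda\norm{\hat H_k}>1$ or $C_k\not\preceq2s^2I$}
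\STATE Reset the learner. This event is called an \emph{accident}.
\ELSE
\STATE Run \textsc{Repair}. If it fails or if $V_k>R^2$, reset the learner.
\ENDIF
\ENDFOR
\STATE Let $\hat y_k=\hat m_k-7\eta\sigma^2/w_k$, let $\tilde w_k\propto w_ke^{-\eta_0\hat y_k}$, and set $w\gets\arg\min_{w'\in\mathcal W}\KL(w'\|\tilde w)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees.}
The proofs are in Appendix~\ref{app:upper}. Fix a comparator $x\in\K$. For a state $(\mu,C)$, define
\begin{gather*}
u=C^{-1/2}(x-\mu),\qquad\Phi=\frac12\norm u^2+\frac{4p}\lambda\ln\det(I+C/\delta^2),\qquad M=C(C+\delta^2I)^{-1},\\
\Gamma(g',H')=\ip{g',u}+\frac\lambda4u^\top H'u-2p\tr(MH').
\end{gather*}
The state is \emph{in focus} if $\norm u\le R$. When $C\preceq I$, the log-determinant lies in $[0,3d\ell]$, so
\begin{equation}\label{eq:phi}
\tfrac12\norm u^2\le\Phi\le\tfrac12\norm u^2+12R^2/\ell^2 .
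\end{equation}

\begin{lemma}\label{lem:step}
Let $(\mu,C)$ be in focus, with $C\preceq I$. Then $|\Gamma(g',H')|\le R(\norm{g'}+\norm{H'})$, and:
\begin{itemize}
\item[(a)] $\textsc{Step}(\alpha,g',H')$ increases $\Phi$ by at most $\alpha\Gamma(g',H')+\alpha^2\norm{g'+\frac\lambda2H'u}^2$;
\item[(b)] the moments of a convex $\Lambda$-Lipschitz $f:\mathbb R^d\to\mathbb R$ satisfy $\Gamma(g,H/p)\le f(x)-h+R\Lambda\delta$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:repair}
Started from a state with $C\preceq2s^2I$, \textsc{Repair} never increases $C$, and on success $\E\dist(Z)\le\epsilon$. If the starting state is in focus, then \textsc{Repair} succeeds or reaches a state out of focus, and $\Phi$ does not increase up to the first of these events. The run that defines the initial state succeeds, and the initial state has $\Phi\le13R^2/\ell^2$.
\end{lemma}

Consequently every learner begins every round with
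\begin{equation}\label{eq:inv}
0\prec C\preceq2s^2I,\qquad\E\dist(Z)\le\epsilon,\qquad V\le R^2 .
\end{equation}
Write $\E_q$ for expectation given the history before round $q$, and $w_q$ for the weights used in that round. If $Z$ is the random point of learner $k$ in round $q$, set
\[
m_{q,k}=\E_q\bar F_q(\Pi Z)=\E_q\hat m_k,\qquad y_{q,k}=m_{q,k}-7\eta\sigma^2/w_{q,k}=\E_q\hat y_k .
\]
The next lemma separates the two costs. The mean of $\hat g_k$ has norm about $sG$, while its sampling noise has norm about $B\sqrt{d/(Nw_k)}$. The regret will be of order $R\sigma\sqrt Q$, and the dimension cancels from its first part because $Rs=\ell$.

\begin{lemma}\label{lem:round}
Suppose that learner $k$ is in focus at the start of round $q$, and let
\[
X_{q,k}=\eta\Gamma(\hat g_k,\hat H_k)+\eta^2\norm{\hat g_k+\tfrac\lambda2\hat H_ku}^2+\eta^2\sigma^2/w_{q,k}.
\]
Then $X_{q,k}\ge-2R^2N$ and $\E_qX_{q,k}\le\eta\bigl(\bar F_q(x)-y_{q,k}+3R\sigma/\sqrt Q\bigr)$.
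\end{lemma}

\begin{lemma}\label{lem:accident}
The probability that some accident occurs is at most $4dLQe^{-\ell/11}$.
\end{lemma}

A learner can lose focus only after its potential has risen to $R^2/2$. By the lemmas above, this means that it has done much better than $x$. The analysis then spends this gain on moving to a freshly reset learner.

A \emph{relay} is a random partition of the rounds into $J$ intervals, called segments, together with one learner per segment. We require that the learner $k_q$ followed in round $q$ be determined by the history before that round. A relay may depend on $x$, and the algorithm does not know it.

\begin{lemma}\label{lem:relay}
For every $x\in\K$ there is a relay with
$\E\bigl[\sum_q(y_{q,k_q}-\bar F_q(x))\bigr]\le18R\sigma\sqrt Q-\frac\ell{\eta_0}\E[J]$.
\end{lemma}

\begin{lemma}\label{lem:master}
Every relay satisfies
$\E\bigl[\sum_q(\ip{w_q,m_q}-y_{q,k_q})\bigr]\le42R\sigma\sqrt Q+\frac\ell{\eta_0}\E[J]$.
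\end{lemma}

The number of segments cancels when the two bounds are added.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, on every connected network and for every $p\in\{1,\dots,d\}$, One Value Newton guarantees for every agent $i$
\[
\E[\mathcal R^i_T]=O\Bigl(\ell\,GD\sqrt{\Delta T}+\ell^4\,p\,d^{3/2}B\sqrt{T/n}\Bigr),\qquad\ell=O(\log(ndT)),
\]
with absolute constants. An edge carries $O((d^2/p)\log(2T))$ real numbers in each block of $2\Delta$ steps. The algorithm uses $\mathrm{poly}(n,d,T)$ arithmetic operations, random draws, eigendecompositions of $d\times d$ matrices and projections on $\K$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The following theorem combines a delay argument, as in \cite{Wan24,QZC}, with the hypercube construction of \cite{DHK}. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $B\ge GD$, let $\K$ be a cube of diameter $D$, and fix any connected network. For every algorithm, with messages of any size, there are affine losses satisfying Assumptions~\ref{as:1} and~\ref{as:2} and an agent $i$ such that
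\[
\E[\mathcal R^i_T]\ge c\min\bigl\{GDT,\ GD\sqrt{\Delta T}+Bd\sqrt{T/n}\bigr\}.
\]
Without the term $Bd\sqrt{T/n}$, the bound holds even if each agent observes its entire function. If all agents play the same point at every step, the bound holds with $Bd\sqrt T$ in place of $Bd\sqrt{T/n}$.
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}
Let $B=GD$ and $T\ge\max\{\Delta,d^2/n\}$. If $n\Delta\ge d^3\ell^6$, one function value per agent and step yields regret $O(\ell\,GD\sqrt{\Delta T})$, within a factor $O(\ell)$ of the full-information lower bound. Conversely, on the cube, every bandit algorithm has worst-case regret $\Omega(d/\sqrt{n\Delta})$ times $GD\sqrt{\Delta T}$.
\end{corollary}

\section{Concluding remarks}

The regret of decentralized bandit convex optimization splits into the cost of crossing the network and a statistical cost that the agents share. To share it they must play different points, so exact agreement on the decision is harmful in this setting.

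A factor $\sqrt d$ remains between our bounds on the statistical term. As a result, the value of $n\Delta$ at which bandit feedback stops being costly is located only between $d^2$ and $d^3$, up to logarithms. The running time of \textsc{Repair} is a polynomial of high degree, and it uses projections. It would be interesting to obtain the same regret with the light, projection-free computations sought in \cite{NTT}.

\begin{thebibliography}{99}\small
\bibitem{NTT} T.-A. Nguyen, N. K. Thang, D. Trystram. One gradient Frank-Wolfe for decentralized online convex and submodular optimization. arXiv:2210.16790, 2022.
\bibitem{FKM} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
\bibitem{Wan24} Y. Wan, T. Wei, M. Song, L. Zhang. Nearly optimal regret for decentralized online convex optimization. COLT, 2024.
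\bibitem{Yang26} S. Yang, W. Yang, W. Jiang, L. Zhang. Distributed online convex optimization with efficient communication: improved algorithm and lower bounds. arXiv:2601.04907, 2026.
\bibitem{Lat20} T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. Mathematical Statistics and Learning, 2020.
\bibitem{Yan13} F. Yan, S. Sundaram, S. V. N. Vishwanathan, Y. Qi. Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE TKDE, 2013.
\bibitem{Wan26} Y. Wan, Y. Shen, D. Yu, B. Xue, M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.
\bibitem{Zhou26} H. Zhou, X. Wang, C. Yao, M. Song, Y. Wan. Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665, 2026.
\bibitem{WanDelay} Y. Wan, C. Yao, M. Song, L. Zhang. Improved regret for bandit convex optimization with delayed feedback. NeurIPS, 2024.
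\bibitem{Patel} K. K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. ICML, 2023.
\bibitem{QZC} H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
\bibitem{BE} S. Bubeck, R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. COLT, 2016.
\bibitem{BLE} S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
\bibitem{FHLM} H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
\bibitem{LG} T. Lattimore, A. Gy\"orgy. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
\bibitem{HL} E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv preprint, 2016.
\bibitem{HS} E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.
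\bibitem{DGS} A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
\bibitem{Corral} A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{LZZZ} H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits: a case study on switching regret for linear bandits. COLT, 2022.
\bibitem{Tropp} J. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.
\bibitem{DHK} V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS, 2007.
\end{thebibliography}

\appendix

\section{Theoretical Analysis for Section~\ref{sec:bandit}}\label{app:upper}

The choice of parameters gives
\begin{equation}\label{eq:par}
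\ell G\le R\sigma,\qquad B\le\sigma\sqrt{N/d},\qquad\ell\eta\sigma^2=\frac{R\sigma}{\sqrt Q},\qquad\eta\lambda\sigma=\frac1{\ell^2\sqrt Q},\qquad\frac{\eta Bd\ell}\gamma\le RN,
\end{equation}
where the last inequality uses $\gamma\ge\sqrt{d/(NQ)}$. The first two imply
\begin{equation}\label{eq:floor}
\ell\gamma\min\{G,B\}\le2R\sigma/\sqrt Q .
\end{equation}
Note also that $N\le2n^2$ and $Q\le T$.

\subsection{Proof of Lemma~\ref{lem:step}}

Since $0\preceq M\preceq I$, we have $|\Gamma(g',H')|\le R\norm{g'}+(\lambda R^2/4+2pd)\norm{H'}$. The last coefficient is at most $R$.

\emph{(a)} Put $a=\alpha g'$ and $A=\frac{\alpha\lambda}2H'$, so that $\norm A\le1/2$. Writing $u+a=(I-A)u+(a+Au)$, the new value of $\norm u^2$ is
\[
(u+a)^\top(I-A)^{-1}(u+a)=\norm u^2+2\ip{a,u}+u^\top Au+(a+Au)^\top(I-A)^{-1}(a+Au).
\]
The last term is at most $2\norm{a+Au}^2$. By concavity, $\ln\det(I+C/\delta^2)$ increases by at most
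\[
-\tr\bigl((C+\delta^2I)^{-1}C^{1/2}AC^{1/2}\bigr)=-\tr(MA).
\]
Adding the two contributions to $\Phi$ proves (a).

\emph{(b)} Convolution with a narrow Gaussian preserves convexity and the Lipschitz constant, and approximates $f$ uniformly. We may thus assume that $f$ is smooth. Let $\phi(y)=f(\mu+C^{1/2}y)$ and $\psi(y)=\E\phi(y+\xi)$. We first show that
\begin{equation}\label{eq:stable}
\nabla^2\psi(y+v)\preceq2\nabla^2\psi(y)+2\delta\Lambda I\qquad\text{for all }y\text{ and all }\norm v\le1/\ell .
\end{equation}
Fix a unit vector $e$. Let $\omega=e^\top\nabla^2\phi\,e\ge0$ and $\nu(y)=\E\omega(y+\xi)=e^\top\nabla^2\psi(y)e$. By \eqref{eq:moments}, $\nu\le\Lambda$ everywhere. A Gaussian change of measure and H\"older's inequality with exponent $r=2\ell$ give
\begin{align*}
\nu(y+v)&\le\E\bigl[\omega(y+\xi)e^{\ip{v,\xi}}\bigr]\le\nu(y)^{1-1/r}\bigl(\E\bigl[\omega(y+\xi)e^{r\ip{v,\xi}}\bigr]\bigr)^{1/r}\\
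&=\nu(y)^{1-1/r}\,\nu(y+rv)^{1/r}\,e^{r\norm v^2/2}\le\max\{\nu(y),\delta\Lambda\}\,\delta^{-1/r}e^{1/\ell}.
\end{align*}
Since $\delta^{-1/r}e^{1/\ell}=e^{1/2+1/\ell}\le2$, this proves \eqref{eq:stable}.

Next, average the tangent inequality of $\phi$ at the point $\lambda u+\xi$ and integrate by parts:
\[
f(x)=\phi(u)\ge\psi(\lambda u)+(1-\lambda)\ip{\nabla\psi(\lambda u),u}-\tr\nabla^2\psi(\lambda u).
\]
By convexity, $\psi(\lambda u)\ge h+\lambda\ip{g,u}$. Since $\lambda\norm u\le1/\ell$, \eqref{eq:stable} gives $\tr\nabla^2\psi(\lambda u)\le2\tr H+2d\delta\Lambda$ and
\[
\ip{\nabla\psi(\lambda u)-g,u}=\int_0^\lambda u^\top\nabla^2\psi(tu)u\,dt\ge\frac\lambda2u^\top Hu-R\delta\Lambda .
\]
The integral is nonnegative and $1-\lambda\ge1/2$. Therefore
\begin{equation}\label{eq:surrogate}
f(x)\ge h+\ip{g,u}+\frac\lambda4u^\top Hu-2\tr H-(R/2+2d)\delta\Lambda .
\end{equation}
In an eigenbasis of $C$ with eigenvalues $c_j$, \eqref{eq:moments} gives $H_{jj}\le\Lambda\sqrt{c_j}$. Hence
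\[
2\tr((I-M)H)\le\Lambda\sum_j\frac{2\delta^2\sqrt{c_j}}{c_j+\delta^2}\le d\delta\Lambda .
\]
Combining this with \eqref{eq:surrogate}, $u^\top Hu/p\le u^\top Hu$ and $R/2+3d\le R$ proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:repair}}

The function $\dist$ is convex and $1$-Lipschitz, and $\dist(x)=0$. By \eqref{eq:moments}, $\norm{\tilde g}$ and $\norm{\tilde H}$ are at most $\sqrt2s+\epsilon\le1/2$, so the steps are well defined. They do not increase $C$, because $\tilde H\succeq0$. On success, $h\le3\epsilon/4+\epsilon/(16R)\le\epsilon$.

If a step is taken, then $h\ge\epsilon/2$. The choice of $c_\star$ gives $R\delta\le\epsilon/8$. By Lemma~\ref{lem:step}, a step from a state in focus thus changes $\Phi$ by at most
\[
\frac\epsilon8\Bigl(-\frac\epsilon2+R\delta+2R\cdot\frac\epsilon{16R}\Bigr)+\frac{\epsilon^2}{64}\le-\frac{\epsilon^2}{64}.
\]
By \eqref{eq:phi}, $\Phi$ is nonnegative, and it is smaller than $R^2$ in focus. So the procedure cannot use up all its iterations while staying in focus.

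At $(x_0,s^2I)$ we have $\norm u\le R/\ell$, hence $\Phi\le13R^2/\ell^2<R^2/2$. A state out of focus has $\Phi>R^2/2$, so none is reached, and this run succeeds. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

We drop the indices $q,k$ from the state, the weight and the estimates. The function $f(z)=\min_{y\in\K}\{\bar F_q(y)+G\norm{z-y}\}$ is convex and $G$-Lipschitz on $\mathbb R^d$, and it agrees with $\bar F_q$ on $\K$. In particular $|f(z)-\bar F_q(\Pi z)|\le G\dist(z)$. Let $h,g,H$ be its moments. By \eqref{eq:moments} and \eqref{eq:inv},
\[
\norm g,\ \norm H\le\sqrt2sG\le\sigma,\qquad|h-m_{q,k}|\le G\epsilon .
\]

\emph{Bias.} Let $\mathcal A$ be the event $\norm\xi^2\le d\ell$, and put
\[
g^\circ=\E[\bar F_q(\Pi Z)\,\xi\,1_{\mathcal A}],\qquad H^\circ=\E[\bar F_q(\Pi Z)(\xi\xi^\top-I)1_{\mathcal A}].
\]
The average of the $N$ local functions of the round is $\bar F_q$, and $\E P=I/p$. Hence
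\[
\E_q\hat g=g^\circ,\qquad\E_q[\hat H\mid P]=\mathcal S_P(H^\circ),\qquad\E_q\hat H=H^\circ/p .
\]
Markov's inequality for $e^{\norm\xi^2/4}$ gives $\Pr[\mathcal A^c]\le2^{d/2}e^{-d\ell/4}\le\epsilon^2$. Jensen's inequality gives $\dist(\mu)\le\epsilon$, so $|f(Z)|\le B+G(1+\norm\xi)$. Splitting according to $\mathcal A$, both $\norm{g^\circ-g}$ and $\norm{H^\circ-H}$ are at most
\[
d\ell G\epsilon+\E\bigl[|f(Z)|(1+\norm\xi^2)1_{\mathcal A^c}\bigr]=O\bigl(d^{3/2}\ell(B+G)\epsilon\bigr),
\]
by the Cauchy--Schwarz inequality. Since $B+G\le\sigma(\sqrt N+R)$, the choice of $c_\star$ yields
\begin{equation}\label{eq:bias}
\norm{g^\circ-g},\ \norm{H^\circ-H},\ G\epsilon,\ RG\delta\le\sigma/\sqrt Q,\qquad\text{and so}\quad\norm{g^\circ},\ \norm{H^\circ}\le2\sigma .
\end{equation}
These bounds do not use that the learner is in focus. As $\Gamma$ is linear, Lemma~\ref{lem:step} now gives
\begin{equation}\label{eq:first}
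\E_q\Gamma(\hat g,\hat H)\le\bar F_q(x)-m_{q,k}+3R\sigma/\sqrt Q .
\end{equation}

\emph{Variance.} For a symmetric matrix $A$ we have $\norm{\mathcal S_P(A)}\le\norm A$ and
\[
\mathcal S_P(A)^2\preceq\tfrac12(PA^2P+APA)\preceq\tfrac12(PA^2P+A^2).
\]
Since $\E(\xi\xi^\top-I)^2=(d+1)I$, it follows that for each fixed $P$
\begin{equation}\label{eq:var}
\E\,\mathcal S_P(\xi\xi^\top-I)^2\preceq(d+1)I .
\end{equation}
Given $P$, the $N$ samples are independent, and each selects this learner with probability $w$. Thus
\[
\E_q\norm{\hat g}^2\le4\sigma^2+\frac{dB^2}{Nw}\le\frac{5\sigma^2}w,\qquad
\E_q\norm{\hat Hu}^2\le R^2\Bigl(4\sigma^2+\frac{(d+1)B^2}{Nw}\Bigr)\le\frac{5\sigma^2R^2}w .
\]
By Minkowski's inequality,
\[
\E_q\norm{\hat g+\tfrac\lambda2\hat Hu}^2\le5\bigl(1+\tfrac1{2\ell}\bigr)^2\sigma^2/w\le6\sigma^2/w .
\]
With \eqref{eq:first} and the definition of $y_{q,k}$, this proves the bound on $\E_qX_{q,k}$. Finally, $\norm{\hat g}$ and $\norm{\hat H}$ are at most $Bd\ell/\gamma$. So $X_{q,k}\ge-2\eta RBd\ell/\gamma\ge-2R^2N$ by \eqref{eq:par}. \qed

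\subsection{Proof of Lemma~\ref{lem:accident}}

Call the rounds between two consecutive resets of a learner a \emph{life}. Fix a learner and a round $q_0$. We consider the life that starts at $q_0$, if there is one, and set all martingale increments outside it to zero. In each round of the life, reveal $P$ first and then the samples one at a time. This gives a decomposition
\[
\frac{\eta\lambda}2\hat H=\frac{\eta\lambda}{2p}H^\circ+W_0+W_1+\dots+W_N .
\]
Here $W_0=\frac{\eta\lambda}2(\mathcal S_P(H^\circ)-H^\circ/p)$, and $W_j$ is the contribution of sample $j$ minus its conditional mean.

By \eqref{eq:par} and \eqref{eq:bias}, $\norm{W_0}\le2/(\ell^2\sqrt Q)$. For $j\ge1$, \eqref{eq:par} and \eqref{eq:var} give
\[
\norm{W_j}\le\frac{\eta\lambda Bd\ell}{N\gamma}\le\frac1\ell,\qquad\E[W_j^2\mid\text{past}]\preceq\frac{\lambda^2}{4N}\cdot\frac{\eta^2\sigma^2}w\,I .
\]
By \eqref{eq:inv}, the sum of $\eta^2\sigma^2/w$ over a life is at most $R^2+\eta^2\sigma^2/\gamma\le2R^2$. The total conditional variance therefore has norm at most $4/\ell^4+1/(2\ell^2)\le1/\ell^2$.

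The same bounds hold for the increments $C^{1/2}W_jC^{1/2}/(2s^2)$, where $C\preceq2s^2I$ is the covariance at the start of the round. Apply Lemma~\ref{lem:freedman} to both martingales, with $a=1/8$, $b=1/\ell$ and $v=1/\ell^2$. Except with probability $4de^{-\ell/11}$, all their partial sums have norm less than $1/8$.

On this event the life contains no accident. First, in each round,
\[
\tfrac{\eta\lambda}2\norm{\hat H}\le\eta\lambda\sigma+\tfrac14\le\tfrac12 .
\]
Second, $H^\circ\succeq-(\sigma/\sqrt Q)I$ by \eqref{eq:bias}, so the term containing $H^\circ$ increases $C$ by at most $s^2I/(\ell^2Q)$ per round. Repairs do not increase $C$. Summing the updates from the initial state gives, after every step,
\[
C\preceq s^2I+\frac{2s^2}8I+\frac{s^2}{\ell^2}I\preceq2s^2I .
\]
A union bound over the $LQ$ choices of the learner and of $q_0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:relay}}

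The first segment starts at round $0$. A segment that starts at round $q_0$ follows the largest $k\le L-1$ such that $2^k$ divides $q_0$. This learner has just been reset. The segment ends with the first round in which one of the following occurs, and its type is the first item that applies:
\begin{itemize}
\item \emph{accident}: the learner has an accident;
\item \emph{escape}: its main step or one of its repair steps produces a state out of focus, or its counter exceeds $R^2$;
\item \emph{completion}: the round is $q_0+2^k-1$ or $Q-1$.
\end{itemize}
The next segment starts in the following round. This defines a relay. By Lemma~\ref{lem:repair}, a failed repair implies an escape. So the followed learner is not reset before its segment ends, and it starts every round of the segment in focus. Write $X_q=X_{q,k_q}$.

Suppose that no accident occurs. By Lemmas~\ref{lem:step}(a) and~\ref{lem:repair}, the quantity $\Phi+V$ increases by at most $X_q$ in round $q$. In the last round of a segment we evaluate it at the first state out of focus, if there is one, and in any case before a reset. At the start of a segment, $\Phi+V\le13R^2/\ell^2$. At the end it is nonnegative, and it is at least $R^2/2$ after an escape. If there are $J_{\rm e}$ escapes, then
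\[
\sum_qX_q\ge\frac{R^2}2J_{\rm e}-\frac{13R^2}{\ell^2}J .
\]

Consider a completed segment that is not the last one. Then $2^k<Q$, so $k<L-1$ and $q_0/2^k$ is odd. The next segment starts at a multiple of $2^{k+1}$ and follows a learner with a larger index. Cutting the list of segments after each escape thus leaves groups of at most $L$ segments. Hence $J\le\ell(1+J_{\rm e})$, and
\[
\sum_qX_q-\frac{R^2}{\ell^2}J\ge\frac{R^2}2J_{\rm e}-\frac{14R^2}\ell(1+J_{\rm e})\ge-\frac{14R^2}\ell .
\]

If an accident occurs, the left side is still at least $-3R^2NQ$, by Lemma~\ref{lem:round} and $J\le Q$. By Lemma~\ref{lem:accident} and the choice of $c_\star$, this case lowers the expectation by at most $R^2/\ell$. Since $k_q$ is determined before round $q$, Lemma~\ref{lem:round} gives
\[
\frac{R^2}{\ell^2}\E[J]-\frac{15R^2}\ell\le\E\sum_qX_q\le\eta\,\E\sum_q\bigl(\bar F_q(x)-y_{q,k_q}\bigr)+3\eta R\sigma\sqrt Q .
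\]
Divide by $\eta$, and use $R^2/(\eta\ell)=R\sigma\sqrt Q$ and $R^2/(\eta\ell^2)=\ell/\eta_0$. \qed

\subsection{Proof of Lemma~\ref{lem:master}}

Let $e_k$ denote the $k$th basis vector, and set
\[
w^*_q=(1-L\gamma)e_{k_q}+\gamma\mathbf 1\in\mathcal W,\qquad\Xi_q=\sum_kw_{q,k}e^{-\eta_0\hat y_{q,k}} .
\]
The Pythagorean inequality for the projection on $\mathcal W$ gives
\[
\KL(w^*_q\|w_{q+1})\le\KL(w^*_q\|w_q)+\eta_0\ip{w^*_q,\hat y_q}+\ln\Xi_q .
\]
The divergences lie between $0$ and $\ln(1/\gamma)\le\ell$, and they telescope within each segment. As $w_q^*$ is determined before round $q$, we obtain
\begin{equation}\label{eq:md}
0\le\frac\ell{\eta_0}\E[J]+\E\sum_q\Bigl(\ip{w^*_q,y_q}+\frac1{\eta_0}\E_q\ln\Xi_q\Bigr).
\end{equation}
Any two entries of $m_q$ differ by at most $\min\{G,B\}$. Using $w_{q,k_q}\ge\gamma$, \eqref{eq:par} and \eqref{eq:floor},
\begin{equation}\label{eq:star}
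\ip{w^*_q,y_q}\le y_{q,k_q}+7L\eta\sigma^2+L\gamma\min\{G,B\}\le y_{q,k_q}+9R\sigma/\sqrt Q .
\end{equation}

We now bound $\Xi_q$, dropping the index $q$ from $w$ and $m$. The estimate $\hat m_k$ is a sum of independent nonnegative variables whose second moments add up to at most $B^2/(Nw_k)\le\sigma^2/w_k$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get
\[
\E_qe^{-\eta_0\hat m_k}\le\exp\bigl(-\eta_0m_k+\eta_0^2\sigma^2/(2w_k)\bigr).
\]
Put $a_k=\eta_0(\ip{w,m}-m_k)$ and $b_k=8\eta_0\eta\sigma^2/w_k=8\ell/(Qw_k)$. Since $\eta_0\le\eta$,
\[
\E_q\Xi_q\le e^{-\eta_0\ip{w,m}}\sum_kw_ke^{a_k+b_k}.
\]
Because $1/\sqrt Q\le\gamma\le1/(16\ell)$, we have $|a_k|\le\eta_0G\le\ell/\sqrt Q\le1/2$ and $0\le b_k\le1/2$. Therefore $e^{a_k+b_k}\le1+a_k+a_k^2+4b_k$. Moreover $\sum_kw_ka_k=0$ and $\eta_0G^2=\ell\eta s^2G^2\le\ell\eta\sigma^2$. By Jensen's inequality,
\[
\frac1{\eta_0}\E_q\ln\Xi_q\le-\ip{w,m}+\eta_0G^2+32L\eta\sigma^2\le-\ip{w,m}+33R\sigma/\sqrt Q .
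\]
Substituting this bound and \eqref{eq:star} in \eqref{eq:md} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $T<2\tau$, any decisions in $\K$ have regret at most $GT\le2G\sqrt{\Delta T}$. Assume now that $T\ge2\tau$, so that $Q\le T/\tau$. Let $x$ minimize $\sum_tF_t$. This point is deterministic by Assumption~\ref{as:2}.

Suppose first that $\gamma\le1/(16\ell)$. In round $q$, every agent draws all its decisions from the same distribution, so its expected total cost in that round is $\tau\ip{w_q,m_q}$. Lemmas~\ref{lem:relay} and~\ref{lem:master} give
\[
\E\sum_q\bigl(\ip{w_q,m_q}-\bar F_q(x)\bigr)\le60R\sigma\sqrt Q .
\]
If instead $\gamma>1/(16\ell)$, the corresponding sum for a fixed decision is at most $Q\min\{G,B\}$, and this is at most $32R\sigma\sqrt Q$ by \eqref{eq:floor}. In both cases, adding the two copies yields
\[
\E[\mathcal R^i_T]\le120\,\tau R\sigma\sqrt Q\le120\sqrt{2\tau T}\Bigl(\ell G+RB\sqrt{\frac d{n\tau}}\Bigr)\le240\,\ell G\sqrt{\Delta T}+170\,\ell^4pd^{3/2}B\sqrt{\frac Tn}.
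\]
Undoing the rescaling replaces $G$ by $GD$. In each block, a tree edge carries the sums \eqref{eq:est} for the $L$ learners once in each direction, which gives the communication bound.

It remains to compute the moments in \textsc{Repair}. Since $1/\epsilon=(2ndT)^{c_\star/10}$, they are requested polynomially many times, to inverse polynomial accuracy. Subtracting the known constant $\dist(\mu)$ from $\dist$ shifts $h$ and leaves $g$ and $H$ unchanged. As $|\dist(Z)-\dist(\mu)|\le\norm\xi$, the integrands then have second moments polynomial in $d$. By Chebyshev's inequality, polynomially many shared Gaussian samples make all the requested estimates accurate, in Frobenius norm for the matrices, with probability at least $1-1/T$. Projecting $\tilde H$ on the positive semidefinite cone does not increase its Frobenius error.

The analysis above applies to the algorithm in which every inaccurate estimate is replaced by the exact moments. The implemented algorithm coincides with that one except with probability $1/T$, so the two expected regrets differ by at most $2GD$. \qed

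\section{Theoretical Analysis for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\K=[-a,a]^d$ with $a=D/(2\sqrt d)$. We give two distributions over loss sequences. A lower bound on the expected regret under a distribution holds for some fixed sequence. The larger of the two bounds proves the theorem.

\paragraph{The network term.}
Take two agents at distance $\Delta$. Every agent is at distance at least $\lceil\Delta/2\rceil$ from one of them. So one of the two, say $i$, has at least $n/2$ agents at that distance or more; call these agents far.

Let $b=\min\{\lceil\Delta/2\rceil,T\}$. Form $\lfloor T/b\rfloor$ consecutive periods of $b$ steps, and draw independent uniform signs $\chi_j$. In period $j$, the far agents receive the loss $B/2+G\chi_j\ip{\mathbf 1,x}/\sqrt d$. All other losses equal $B/2$. Both assumptions hold, because $|\ip{\mathbf 1,x}|/\sqrt d\le D/2$.

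Information about $\chi_j$ needs at least $b$ exchanges to reach agent $i$, even if whole functions are observed. The decisions of agent $i$ in period $j$ are thus independent of $\chi_j$, and its expected total cost is $BT/2$. Compare with the better of the points $\pm a\mathbf 1$. By Khintchine's inequality,
\[
\E[\mathcal R^i_T]\ge\frac{GDb}4\,\E\Bigl|\sum_j\chi_j\Bigr|\ge\frac{GDb}4\sqrt{\frac{\lfloor T/b\rfloor}2}\ge\frac{GD}8\sqrt{bT}.
\]

\paragraph{The statistical term.}
Let $\kappa=\min\{GD/(4d),\,B/(8\pi\sqrt{nT})\}$ and draw $\theta$ uniformly from $\{\pm1\}^d$. Set
\[
f^i_t(x)=\frac B2+\frac\kappa a\ip{\theta,x}+\zeta^i_t,
\]
where the $\zeta^i_t$ are independent with density $\varphi(z)=\frac4B\cos^2(2\pi z/B)$ on $[-B/4,B/4]$. These functions are $G$-Lipschitz and take values in $[0,B]$.

The function $\sqrt\varphi$ is absolutely continuous, and its derivative has $L^2$ norm $2\pi/B$. Hence, for $|v|\le2\kappa$,
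\[
\int\sqrt{\varphi(z)\varphi(z-v)}\,dz\ge1-\frac{2\pi^2v^2}{B^2}\ge1-\frac1{8nT}.
\]
Fix the random bits of the algorithm. Flipping one coordinate of $\theta$ shifts the conditional law of each of the $nT$ observations by at most $2\kappa$. Integrating out the observations from the last to the first, the two laws of the whole transcript have Hellinger affinity at least $(1-\frac1{8nT})^{nT}\ge7/8$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$.

It follows that $\E[\theta_j(x^i_t)_j]\ge-a/2$ for all $i,t,j$. The best fixed point is $-a\theta$, so every agent has
\[
\E[\mathcal R^i_T]\ge\frac{\kappa dT}2=\min\Bigl\{\frac{GDT}8,\ \frac{Bd}{16\pi}\sqrt{\frac Tn}\Bigr\}.
\]

If all agents play the same point, give them the same noise $\zeta_t$ at time $t$. The transcript then contains only $T$ distinct observations, and the argument applies with $n$ replaced by $1$. \qed

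\end{document}
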